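# Budget Allocation over Submodular Cascades: Relative-Error Evaluation and Optimal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Soma et al. (2014) approximate budget allocation within $1-1/e$ whenever the objective is a monotone submodular function over the integer lattice that can be evaluated. Once customers influence one another, exact evaluation is #P-hard, and simulation fails if the customers of interest are rarely reached.

We show that local submodularity is enough. Suppose that customers respond independently, and that the probability of being active by a given round is a monotone lattice-submodular function of the budgets and of how early the others became active. We prove that the objective is then submodular, and we give a fully polynomial randomized approximation scheme for every activation probability, however small. Given an oracle for the responses, its time is polynomial in the numbers of customers and rounds. This extends the recent scheme for two-terminal network reliability to the entire submodular threshold model, with delays and deadlines.

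As a consequence, budget allocation over such cascades has a randomized polynomial-time $(1-1/e)$-approximation, even with costs and with a competitor who advertises only through channels. If there is no deadline and the influence probabilities are nonincreasing, all activation probabilities above an inverse polynomial can be estimated with nearly linearly many oracle calls.

## 1. Introduction

In the budget allocation problem of Alon et al. (2012), an advertiser buys trials from media channels, and each trial may activate the customers of that channel. Soma et al. (2014) explained why this problem can be approximated. Its objective is *submodular over the integer lattice*, meaning that $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$, and this gives the ratio $1-1/e$ even without diminishing returns in each coordinate. Their algorithm needs an evaluation oracle for $f$. The bipartite model provides one because customers never pass the message on.

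We consider the model in which an activated customer becomes a source in turn. Let $S$ be the set of channels, $T$ the set of customers, and $\tau$ the number of rounds. An allocation is an integer vector $b$ with $0\le b\le c$. The outcome is a vector $x\in\{0,\dots,\tau\}^T$, where $x(t)=\tau+1-i$ if $t$ becomes active in round $i$, and $x(t)=0$ if it never does. Customer $t$ has *response functions* $F_{t,i}(b,x)\in[0,1]$, for $i=1,\dots,\tau$, with $F_{t,i}(0,0)=0$ and the following properties.

- **(R1)** $F_{t,i}$ is monotone and submodular in $(b,x)$.
- **(R2)** $F_{t,i}\le F_{t,i+1}$.
- **(R3)** $F_{t,i}$ sees only activations before round $i$: it is unchanged if an entry $x(u)\le\tau+1-i$ is replaced by $0$.

Each customer draws an independent threshold $\rho_t$ uniformly from $(0,1]$, and becomes active in the first round $i$ with $\rho_t\le F_{t,i}(b,x)$. Each also has a nondecreasing value function $a_t$ with $a_t(0)=0$. Given costs $w$ and a budget $B$, the goal is to maximize
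$$f(b)=\mathbf E\sum_{t\in T}a_t(x(t))\qquad\text{subject to } w\cdot b\le B .$$
We call this the *lattice cascade model*. It contains the bipartite model, with $\tau=1$. We call it *static* if $\tau=|T|$, each response is a fixed function $F_t(b,X)$ of $b$ and the set $X$ of previously activated customers, and $t$ has a fixed value $a_t$ once active. The static model is the general threshold model of Kempe et al. (2003) with submodular functions.

Three issues stand between this model and the framework of Soma et al.

1. *Submodularity.* Mossel and Roch (2010) proved that local submodularity makes the final spread submodular in the seed set. Here we also have budget levels, delays and a deadline, so the order of events matters.

2. *Evaluation.* Simulation needs about $1/\pi$ runs to observe an event of probability $\pi$. If the valuable customers are far from the channels, $\pi$ can be exponentially small. For independent cascades, computing $\pi$ is the two-terminal reliability problem, which is #P-hard (Valiant, 1979). Its approximability was settled only recently by Feng, Fu and Guo (2026).

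3. *Scalability.* The fastest algorithms with guarantees (Borgs et al., 2014; Seddighin, 2026; Zhang, 2026) search backward through a random graph of live edges. A submodular response need not have such a description. For example, let a customer accept each of the first two recommendations with probability $1/3$ and ignore the third. By inclusion–exclusion, all three edges would have to be live with probability $-1/9$.

### Our Contribution

We resolve the first two issues for the whole model, and the third for a large subclass.

- The objective of the lattice cascade model is monotone and submodular (Theorem 2.2). The proof is a short induction, and it contains the Mossel–Roch theorem.

- Every activation probability has a fully polynomial randomized approximation scheme (Theorem 2.1). This is our main result. The time is polynomial in $|T|$ and $\tau$, and does not depend on how small the probability is.

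- Budget allocation over the model has a randomized polynomial-time $(1-1/e)$-approximation for arbitrary values and costs (Theorem 3.2). This covers a competitor who uses only channels (Theorem 3.3). Evaluation becomes hard if one response is not submodular, or if the competitor's message also spreads (Proposition 3.4).

- In the static model with nonincreasing influence probabilities, all activation probabilities above an inverse polynomial can be estimated with nearly linearly many oracle calls (Theorem 4.1). This includes the customer in the third issue.

The closest earlier result is the reliability scheme of Feng, Fu and Guo (2026), which followed a scheme for acyclic graphs (Feng & Guo, 2024). It keeps, for each vertex, a pool of partial explorations that have reached that vertex. Similar pools appear in the automata counting algorithm of Arenas et al. (2021). We share this idea, and we use the classical devices of splitting and roulette (Kahn & Harris, 1951). What we add is a bound on the future of a partial cascade that needs neither paths nor live edges (Lemma 2.3).

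Budget allocation with propagation was studied by Avigdor-Elgrabli et al. (2015) and, for triggering models, by Chen et al. (2018). Sadeh et al. (2020) and Spaeh et al. (2026) analyze simulation-based algorithms for general diffusion models.

Section 2 presents the approximation scheme, and Section 3 gives its applications. Section 4 describes the faster algorithm, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Evaluating Cascades over Integer Lattice

Throughout, arithmetic on real numbers and drawing a uniform random number take unit time, and $\theta\ge1$ is the time to evaluate a response. Fix an allocation $b$. For $t\in T$ and $1\le k\le\tau$, write $\pi(t,k)=\Pr[x(t)\ge k]$, and put $D=\tau|T|$.

**Theorem 2.1.** *In the lattice cascade model, for any $\varepsilon,\delta\in(0,1)$, we can estimate all $\pi(t,k)$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in expected time*
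$$O\big(D^3(|T|+\theta)\,\varepsilon^{-2}\log(2D/\delta)\big).$$

Since $f(b)=\sum_{t,k}(a_t(k)-a_t(k-1))\,\pi(t,k)$ has nonnegative coefficients, we obtain $f(b)$ with the same accuracy.

The scheme rests on two structural facts, proved in Appendix A. We state the first for a general input $\xi$ in place of $b$.

**Theorem 2.2.** *Let $\xi$ range over a finite product of chains. Let the responses $F_{t,i}(\xi,x)\in[0,1]$ satisfy (R1)–(R3), where $F_{t,i}(0,0)$ may be positive. If $\varphi(\xi,x)$ is monotone and submodular, then so is $\xi\mapsto\mathbf E\,\varphi(\xi,x)$. In particular, $f$ is monotone and submodular.*

Divide the cascade into $D$ *steps* $(i,v)$, ordered first by round and then by customer. Let $y$ record the activations so far, with $y(u)=0$ for inactive $u$. If $y(v)=0$, step $(i,v)$ activates $v$ with conditional probability
$$p(y)=\frac{F_{v,i}(b,y)-F_{v,i-1}(b,y)}{1-F_{v,i-1}(b,y)},\qquad F_{v,0}:=0. \tag{1}$$

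**Lemma 2.3.** *Suppose that the vector $y$ occurs with positive probability after some step. Then, for all $z\in T$ and $k\ge1$,*
$$\Pr[x(z)\ge k\mid y]\ \le\ \pi(z,k)\Big(1+\sum_{u:\,y(u)>0}\frac1{\pi(u,y(u))}\Big). \tag{2}$$

Thus a partial cascade can be unusually promising only if it contains an individual activation that is rare. The factor in parentheses involves only events that have already been decided, so an algorithm can estimate it as it goes.

### 2.1. Approximation Scheme

Algorithm 1 maintains a small weighted collection $\nu$ of partial cascades. Each step first follows both outcomes exactly and then thins the collection. A vector is retained in proportion to its weight times an estimate of the factor in (2).

**Algorithm 1** BRANCHANDTHIN

1. Let $K:=\lceil10D\varepsilon^{-2}\ln(2(D+1)/\delta)\rceil$. Let $\nu$ give weight $1$ to the zero vector.
2. **For** each step $(i,v)$ **do**
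   - *Branch.* For each $y$ with $y(v)=0$, move the fraction $p(y)$ of its weight to the vector obtained by setting $y(v):=\tau+1-i$.
   - For each $y$ of positive weight, compute
   $$\psi(y):=\frac1{\nu(\text{all vectors})}+\sum_{u:\,y(u)>0}\frac1{\nu\{y':y'(u)\ge y(u)\}} .$$
   - *Thin.* Keep each $y$ independently with probability $\min\{1,K\nu(y)\psi(y)\}$. Divide the weight of each kept vector by that probability.
3. **Return** $\nu\{y:y(t)\ge k\}$ for all $t$ and $k$.

The analysis is in Appendix A.3.

## 3. Applications of the Approximation Scheme

### 3.1. Budget Allocation with Nonuniform Costs

We may lower the capacities so that $w(s)c(s)\le B$ for all $s$. Let $c_{\max}$ be the largest capacity, and assume that the optimal value $\mathrm{OPT}$ is positive. Submodularity gives $f(b)\le|S|\,\mathrm{OPT}$ whenever $0\le b\le c$.

The partial enumeration method of Sviridenko (2004) and Soma et al. (2014) tolerates small errors. Appendix B proves the form we need.

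**Lemma 3.1.** *Let $f$ be monotone and submodular with $f(0)=0$. There is an absolute constant $\eta>0$ such that $\mathrm{poly}(|S|)\log(1+c_{\max})$ evaluations of $f$, each with additive error at most $\eta|S|^{-4}\,\mathrm{OPT}$, suffice to find a $(1-1/e)$-approximate allocation in polynomial time.*

Theorem 2.1 supplies these evaluations with $\varepsilon=\eta|S|^{-5}$. Together with Theorem 2.2 and a union bound, this gives the following.

**Theorem 3.2.** *For budget allocation over the lattice cascade model, we can find a $(1-1/e)$-approximate solution with probability at least $1-\delta$. The expected time is polynomial in $|S|$, $|T|$, $\tau$, $\theta$, $\log c_{\max}$ and $\log(1/\delta)$.*

No lower bound on $\mathrm{OPT}$ is needed. Any better constant ratio is NP-hard, since maximum coverage is a special case (Feige, 1998).

### 3.2. Budget Allocation with a Competitor

We add word of mouth to the competitor model of Soma et al. The competitor has bought channel trials in advance, and may start earlier than the advertiser. Let $k_t$ be the first round in which one of these trials would succeed on $t$, with $k_t=\infty$ if none does. The variables $k_t$ are independent.

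Channel $s$ makes the advertiser's $j$th trial in round $j$, for $j\le b(s)$. A customer $u$ activated in round $i$ makes its $j$th trial in round $i+j$. The $j$th trial of a channel or customer $u$ on $t$ succeeds with probability $p^{(j)}_{ut}$ if it occurs before round $k_t$, and with probability $q^{(j)}_{ut}\le p^{(j)}_{ut}$ otherwise. These probabilities may depend on $j$ arbitrarily.

**Theorem 3.3.** *This competitor model is a lattice cascade model whose responses can be evaluated in polynomial time. Hence Theorems 2.1 and 3.2 apply to it.*

*Proof.* Fix $k_t$. The probability that all of the advertiser's trials on $t$ up to round $i$ fail is a product with one factor for each coordinate of $(b,x)$. Each factor is nonincreasing in its coordinate: more budget gives more trials, and an earlier activation gives more and earlier trials. Such a product is supermodular (Soma et al., 2014, Lemma 3.1).

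Let $F_{t,i}$ be one minus the average of this product over $k_t$. It satisfies (R1)–(R3). Customers use independent trials, so an outcome $x$ has probability $\prod_t(F_{t,i_t}(b,x)-F_{t,i_t-1}(b,x))$, where $i_t=\tau+1-x(t)$ and $F_{t,\tau+1}:=1$. Independent thresholds give the same probability. □

Both restrictions in this result are needed.

**Proposition 3.4.** *Unless $\mathrm{NP}=\mathrm{RP}$, activation probabilities have no fully polynomial randomized approximation scheme if* (a) *one customer may have a monotone response that is not submodular, or* (b) *customers won by the competitor also make trials for the competitor.*

*Proof.* No such scheme counts the vertex covers of a graph $H$ unless $\mathrm{NP}=\mathrm{RP}$ (Dyer et al., 2002).

For (a), activate a customer for each vertex with probability $1/2$. Activate a customer for each edge when one of its ends is active. Let $z$ require all edge customers.

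For (b), create a layer for each edge, containing copies of its two ends. Before the advertiser starts, the competitor wins each vertex with probability $1/2$, and each vertex so won converts all its copies. Join the advertiser's channel to the first layer, consecutive layers completely, and the last layer to $z$, with $p=1$ and $q=0$.

In both cases, $z$ is activated with the probability that a uniformly random vertex set covers $H$. □

### 3.3. Other Applications

**Network Reliability.** Take the static model with $F_t=1-\prod_{u\in X}(1-p_{ut})$, except that the channel activates the source surely. Theorem 2.1 then approximates directed two-terminal reliability, so it recovers the existence of the scheme of Feng, Fu and Guo (2026).

**Delays and Deadlines.** Give each arc an independent delay with an arbitrary distribution on $\{1,2,\dots\}\cup\{\infty\}$. The probability that no message has reached $t$ by round $i$ is again a product of nonincreasing factors. Hence we can approximate the probability of delivery within $\tau$ rounds, and allocate a budget to maximize it.

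**Recurrent Epidemics.** Suppose that in each period nodes are infected independently, each with a probability that is a monotone submodular function of the set infected in the previous period and vanishes on the empty set. Create one customer for each node and period, and one more that is activated by any infection in the last period. Theorem 2.1 approximates the probability that the epidemic survives that long, even when it is exponentially small.

## 4. Faster Algorithm for Nonincreasing Influence Probabilities

This section concerns the static model. It has *nonincreasing influence probabilities* if the conditional probability that a newly active neighbor activates $t$ does not increase when $b$ or the set of earlier neighbors grows. This is the decreasing cascade condition of Kempe et al. (2005). Successive trials of one channel remain unrestricted.

Multiplying the failure probabilities of successive neighbors gives, for disjoint $X,Y\subseteq T$,
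$$1-F_t(b,X\cup Y)\ \ge\ (1-F_t(b,X))\,(1-F_t(0,Y)). \tag{3}$$
We use only (3) and submodularity.

Fix $b$, and merge the channels into a single active node $o$ with an arc to every customer. For $X\subseteq T$, put $f_t(X)=F_t(0,X)$ and $f_t(X+o)=F_t(b,X)$. There is an arc $(u,t)$ whenever $f_t$ depends on the customer $u$. Let $m\ge2$ bound the number of arcs, and let $n=|T|+1$. Here $\theta$ is the time to update $f_t(X)$ when one element enters or leaves $X$. For a function of a weighted sum, this is one addition and one function evaluation. Write $\pi(t)$ for the probability that $t$ is activated, with $\pi(o)=1$.

**Theorem 4.1.** *Consider a static model satisfying (3). For any integer $\lambda\ge1$ and $\varepsilon,\delta\in(0,1)$, we can estimate every $\pi(t)$ with error at most $\varepsilon\max\{\pi(t),2^{-\lambda}\}$, with probability at least $1-\delta$, in time*
$$O\big(m\theta\,\lambda^3(\lambda+\varepsilon^{-2})\log m\,\log(m\lambda/\delta)\big).$$

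For $\lambda=O(\log m)$ the time is nearly linear in $m\theta$. To achieve this, we replace the sum in (2) by a bound that loses only a logarithm. Fix a customer $z$. For $U\subseteq T+o$, let $\sigma(U)$ be the probability that $z$ ends up active when exactly the nodes of $U$ are active initially.

**Lemma 4.2.** *Assume (3). If $\pi(u)\ge\kappa>0$ for every $u\in U$, then $\sigma(U)\le(1+\ln n)\,\pi(z)/\kappa$.*

For undirected percolation, this inequality without the logarithm was conjectured by Kozma and Nitzan (2024) and has since been proved (see Blanc-Renaudie, 2026). Our proof, in Appendix C, does not use that result.

The algorithm gives each node a *level* $\ell(v)\in\{0,\dots,L\}$, with $\ell(o)=0$, such that
$$\pi(v)\le3\cdot2^{-\ell(v)}\quad\text{for all }v,\qquad \pi(v)\ge2^{-\ell(v)-1}\quad\text{if }\ell(v)<L. \tag{4}$$
When $v$ is activated, it posts tasks of level $\ell(v)$: first a *report*, and then a *delivery* for each outgoing arc. Let $X_v$ be the set of nodes that have delivered to $v$. A *run* activates $o$ and calls SPREAD$(0)$, with all counters $Z(v)$ starting at zero.

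**Algorithm 2** SPREAD$(r)$

**While** a task of level at least $r$ is pending **do**

1. Remove the oldest pending task of the highest level, and let $j$ be its level.
2. If it is the report of $v$, add $2^{-j}$ to $Z(v)$.
3. If it is a delivery along $(u,v)$ and $v$ is inactive:
   - Let $p:=(f_v(X_v+u)-f_v(X_v))/(1-f_v(X_v))$, and add $u$ to $X_v$.
   - For $k=j+1,\dots,\ell(v)$, flip $2^{k-j-1}$ coins of bias $p$. On each success, activate $v$, call SPREAD$(k)$, and then undo the activation and the call, keeping only the counters.
   - Activate $v$ with probability $p$.

Failed coins are skipped by drawing geometric random variables. Retrials that end when they fall below their level come from the RESTART method (Villén-Altamirano & Villén-Altamirano, 1991). Because the rarest nodes are served first, a retrial never pays for the frequently active part of the network. Appendix C shows that a run processes each arc $O(1)$ times in expectation, and explains how to learn the levels.

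If $\mathrm{OPT}\ge2^{-\lambda}\sum_ta_t$, Theorem 4.1 estimates $f(b)$ with error at most $\varepsilon(|S|+1)\,\mathrm{OPT}$. Lemma 3.1 then gives the following.

**Theorem 4.3.** *Consider a static model satisfying (3), and let $\lambda\ge1$ be given with $\mathrm{OPT}\ge2^{-\lambda}\sum_ta_t$. With probability at least $1-\delta$, we can find a $(1-1/e)$-approximate allocation in time*
$$m\theta\cdot\mathrm{poly}\big(|S|,\lambda,\log m,\log c_{\max},\log(1/\delta)\big).$$

This is nearly linear in $m\theta$ when there are few channels and $\lambda=O(\log m)$.

## 5. Conclusion

Submodularity of individual responses gives both things that the framework of Soma et al. requires: a submodular objective, and an oracle for it with arbitrarily small relative error. This remains true with costs, delays, deadlines and a competitor who uses only channels.

The faster algorithm needs a static model and condition (3), which excludes linear thresholds. We do not know whether nearly linear time is possible for all submodular responses. We have not optimized the polynomial factors or implemented the algorithms.

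## References

Alon, N., Gamzu, I., and Tennenholtz, M. Optimizing budget allocation among channels and influencers. In *WWW*, 2012.

Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, 68(6), 2021.

Avigdor-Elgrabli, N., Blocq, G., Gamzu, I., and Orda, A. Offline and online models of budget allocation for maximizing influence spread. arXiv:1508.01059, 2015.

Blanc-Renaudie, A. Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502, 2026.

Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

Chen, W., Wu, R., and Yu, Z. Scalable lattice influence maximization. arXiv:1802.04555, 2018.

Dyer, M., Frieze, A., and Jerrum, M. On counting independent sets in sparse graphs. *SIAM Journal on Computing*, 31(5), 2002.

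Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Feng, W., Fu, Y., and Guo, H. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

Feng, W. and Guo, H. An FPRAS for two terminal reliability in directed acyclic graphs. In *ICALP*, 2024.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

Kahn, H. and Harris, T. E. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Kempe, D., Kleinberg, J., and Tardos, É. Influential nodes in a diffusion model for social networks. In *ICALP*, 2005.

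Kozma, G. and Nitzan, S. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

Mossel, E. and Roch, S. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*, 39(6), 2010.

Sadeh, G., Cohen, E., and Kaplan, H. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

Seddighin, S. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

Soma, T., Kakimura, N., Inaba, K., and Kawarabayashi, K. Optimal budget allocation: Theoretical guarantee and efficient algorithm. In *ICML*, 2014.

Soma, T. and Yoshida, Y. Maximizing monotone submodular functions over the integer lattice. *Mathematical Programming*, 172, 2018.

Spaeh, F., Haris, T., Ene, A., and Nguyen, H. L. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

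Sviridenko, M. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32, 2004.

Valiant, L. G. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3), 1979.

Villén-Altamirano, M. and Villén-Altamirano, J. RESTART: A method for accelerating rare event simulations. In *International Teletraffic Congress*, 1991.

Zhang, Z. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## A. Proof of Theorem 2.1

By induction on the rounds, the outcome $x$ is nondecreasing in the input and nonincreasing in every threshold. We use this throughout.

### A.1. Proof of Theorem 2.2

Let $V(\xi)=\mathbf E\,\varphi(\xi,x)$. It is monotone by the preceding remark. We prove submodularity by induction on the number of responses $F_{t,i}$ that are not identically zero. If there are none, then $V(\xi)=\varphi(\xi,0)$.

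Otherwise, choose a nonzero $F_{v,i}$ with the smallest $i$, and put $k=\tau+1-i$. No customer is active before round $i$, so $v$ is activated in that round exactly when $\rho_v\le F_{v,i}(\xi,0)$. Fix two inputs $\xi_1,\xi_2$, and restrict attention to inputs $\xi\ge\xi_0:=\xi_1\wedge\xi_2$. Define
$$\alpha=F_{v,i}(\xi_0,0),\qquad g(\xi)=F_{v,i}(\xi,0)-\alpha .$$
Then $g\ge0$, $g(\xi_0)=0$ and $g(\xi_1\vee\xi_2)\le g(\xi_1)+g(\xi_2)$.

We use two smaller systems. In the first, remove the customer $v$ and treat $x(v)=h$ as an additional input. Its value $V_h(\xi)$ is monotone and submodular in $(\xi,h)$ by induction. Hence $\Delta:=V_k-V_{k-1}$ is nonnegative and nonincreasing in $\xi$.

If $\alpha=1$, then $V=V_k$ by (R3), and we are done. Otherwise, form the second system by replacing $F_{v,i}$ with $0$, and $F_{v,j}$ with $(F_{v,j}-\alpha)/(1-\alpha)$ for $j>i$. On the restricted inputs these responses lie in $[0,1]$ and satisfy (R1)–(R3). The value $W$ of this system is submodular by induction.

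On the event $\rho_v\le\alpha$, the original system has conditional value $V_k$. On the complementary event, give $v$ the uniform threshold $(\rho_v-\alpha)/(1-\alpha)$ in the second system. The two systems then agree unless $\alpha<\rho_v\le\alpha+g(\xi)$. In that case, whatever the other thresholds are, $x(v)=k$ in the original system and $x(v)=k-1$ in the second. Therefore
$$V=\alpha V_k+(1-\alpha)W+g\Delta .$$
The first two terms are submodular. The last vanishes at $\xi_0$, and
$$(g\Delta)(\xi_1\vee\xi_2)\le\big(g(\xi_1)+g(\xi_2)\big)\,\Delta(\xi_1\vee\xi_2)\le(g\Delta)(\xi_1)+(g\Delta)(\xi_2).$$
Thus $V$ satisfies the submodular inequality at $\xi_1,\xi_2$. □

### A.2. Proof of Lemma 2.3

To *force* a vector $y$ means to let every response read $x\vee y$ in place of $x$. Let $\Sigma(y)$ be the probability that $(x\vee y)(z)\ge k$ in the forced process, so that $\Sigma(0)=\pi(z,k)$.

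The map $(x,y)\mapsto x\vee y$ is monotone and preserves joins. Composing a monotone submodular function with it therefore gives a monotone submodular function. It also preserves (R2) and (R3). By Theorem 2.2, $\Sigma$ is submodular. As it is nonnegative,
$$\Sigma(y)\le\Sigma(0)+\sum_{u:\,y(u)>0}\Sigma(y(u)\chi_u), \tag{5}$$
where $\chi_u$ is the unit vector of $u$.

Now condition on the partial cascade $y$. This confines each threshold to an interval, so the thresholds remain independent. For an inactive customer the interval has the form $(\beta,1]$, so its threshold is stochastically larger than a uniform one. By (R3), the final outcome equals that of the process in which $y$ is forced and the customers already active have infinite thresholds. Monotonicity gives
$$\Pr[x(z)\ge k\mid y]\le\Sigma(y). \tag{6}$$

Finally, fix $u$ and $h=y(u)>0$. Consider the event that $x(u)\ge h$ without forcing, and the event that defines $\Sigma(h\chi_u)$. Both are decreasing in the independent thresholds, so they are positively correlated (Harris, 1960). On the first event, forcing $h\chi_u$ changes nothing. Hence their intersection implies $x(z)\ge k$ without forcing, and
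$$\pi(u,h)\,\Sigma(h\chi_u)\le\pi(z,k). \tag{7}$$
Combining (5)–(7) proves (2). □

### A.3. Analysis of Algorithm 1

Let $E$ be one of the $D$ events $\{x(z)\ge k\}$, or the sure event. Put $P=\Pr[E]$ and
$$M_E(y)=\Pr[E\mid y],\qquad N_E=\sum_y\nu(y)M_E(y),$$
where the conditioning refers to the current step. Initially $N_E=P$. Branching leaves $N_E$ unchanged, and each thinning decision preserves its expectation. Thus $N_E$ is a martingale, and its final value is the output. If $P=0$, it is always zero.

Stop all these martingales at the end of the first step in which one of them satisfies $|N_E-P|>\varepsilon P$. Consider a thinning before they are stopped. Each denominator in $\psi(y)$ is the weight of an event $E'$ that has already been decided. It therefore equals $N_{E'}$, which is at most $2\Pr[E']$. Lemma 2.3 gives
$$M_E(y)\le2P\,\psi(y).$$
This also holds for the sure event, since $\psi(y)\ge1/2$.

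A vector whose retention is uncertain contributes either $0$ or $M_E(y)/(K\psi(y))\le2P/K$. Its decision changes $N_E$ by at most $2P/K$, with variance at most $(2P/K)\,\nu(y)M_E(y)$. The variances sum to at most $4P^2/K$ in one step, and to at most $4DP^2/K$ in total.

Freedman's inequality (1975) states that a martingale with increments bounded by $R$ and total conditional variance at most $Q$ ever deviates by $h$ with probability at most $2\exp(-h^2/(2Q+2Rh/3))$. With $h=\varepsilon P$, this is at most
$$2\exp\big(-\varepsilon^2K/(10D)\big)\le\delta/(D+1).$$
A union bound over the events $E$ proves the accuracy.

For the running time, note that $\sum_y\nu(y)\psi(y)\le D+1$ always. Indeed, the first term of $\psi$ contributes $1$, and each pair $(u,h)$ contributes $\nu\{y(u)=h\}/\nu\{y(u)\ge h\}\le1$. Hence at most $K(D+1)$ vectors survive a thinning in expectation. Each costs $O(|T|+\theta)$ time in the next step, and there are $D$ steps. □

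## B. Proof of Lemma 3.1

Put $d=|S|$ and $\zeta=\eta d^{-4}\,\mathrm{OPT}$. Estimates are written with a hat and are stored for reuse, with $\hat f(0)=0$.

We first reduce the number of budget levels by binary search on values, an idea used by Soma and Yoshida (2018). Let $V=\max_s\hat f(c(s)\chi_s)$, so that $0<V\le2\,\mathrm{OPT}$, and let $\gamma=V/(400d^2)$. For each $s$ and each integer $j\ge1$ with $j\gamma\le\hat f(c(s)\chi_s)$, find $k$ with
$$\hat f((k-1)\chi_s)<j\gamma\le\hat f(k\chi_s),$$
and create an *item* $(s,k)$ of cost $w(s)k$. There are at most $400d^3$ items. The set function $g(A)=f\big(\bigvee_{(s,k)\in A}k\chi_s\big)$ is monotone and submodular, and a set of cost at most $B$ gives a feasible allocation.

Let $b^*$ be optimal. For each $s$, take the item for the largest $j\ge1$ with $j\gamma\le f(b^*(s)\chi_s)-\zeta$, or take $k=0$ if there is no such $j$. Then $k\le b^*(s)$ and $f(b^*(s)\chi_s)-f(k\chi_s)\le\gamma+2\zeta$. By submodularity, lowering $b^*(s)$ to $k$ loses no more than this. For small $\eta$ we obtain a feasible set $O$ of at most $d$ items with
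$$g(O)\ge\big(1-1/(100d)\big)\,\mathrm{OPT}.$$

The algorithm tries every feasible set $A_0$ of at most three items. Let $B'$ be the remaining budget. It discards the items whose cost exceeds $B'$, or whose estimated gain over $A_0$ exceeds $\hat g(A_0)/3+3\zeta$. It then repeatedly adds the item with the largest estimated gain per cost, until that item does not fit or none remains. It returns the resulting set with the best estimate.

If $|O|\le3$, the choice $A_0=O$ suffices. Otherwise, let $A_0$ consist of the first three items of $O$ in greedy order by gain. Then $g(A_0)\ge g(O)/d$, and every other item of $O$ gains at most $g(A_0)/3$ over $A_0$. So no item of $O$ is discarded, while every retained item gains at most $g(A_0)/3+6\zeta$. If the items run out, the final set contains $O$.

Otherwise, put $\Delta(A)=\max\{0,\,g(O)-g(A)-2d\zeta\}$. Suppose that the selected item $e'$ has cost $\omega$ and estimated gain $r\omega$. Submodularity gives $\Delta(A)\le\max\{r,0\}B'$, and the true gain is at least $r\omega-2\zeta$. Hence
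$$\Delta(A+e')\le(1-\omega/B')\,\Delta(A)+2\zeta .$$
The selected items, including the one that does not fit, cost more than $B'$. Iterating the inequality and then removing that last item shows that the final set has value at least
$$g(O)-\frac{g(O)-g(A_0)}e-\frac{g(A_0)}3-O(d^3\zeta)\ \ge\ \Big(1-\frac1e+\frac1{30d}\Big)g(O)-O(d^3\zeta).$$
This is at least $(1-1/e+1/(50d))\,\mathrm{OPT}-O(d^3\zeta)$. For small $\eta$, the surplus covers the error term and the loss of $2\zeta$ in the final comparison. □

## C. Proof of Theorem 4.1

### C.1. Proof of Lemma 4.2

Consider the *plain process*, which executes tasks without retrials. It can be realized by activating $v$ as soon as $\rho_v\le f_v(X_v)$. Its final set is therefore that of the static model, whatever the order of the deliveries.

**Lemma C.1.** *Consider a state of the plain process in which $z$ is inactive and all pending deliveries leave nodes of $U$. The conditional probability that $z$ is activated later is at most $\sigma(U)$.*

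*Proof.* For inactive $v$, the numbers $\rho'_v=(\rho_v-f_v(X_v))/(1-f_v(X_v))$ are independent and uniform. Further deliveries from a set $Y$ activate $v$ only if
$$\rho'_v\le\frac{f_v(X_v\cup Y)-f_v(X_v)}{1-f_v(X_v)}\le f_v(Y),$$
where the second inequality is (3). By induction on the deliveries, every node activated later also belongs to the cascade started from $U$ with thresholds $\rho'$, completed by fresh thresholds at the other nodes. □

Let $C$ be the final set of the cascade from $o$, and let $W\subseteq U$. Run that cascade to its end and then activate $W\setminus C$. Lemma C.1 gives
$$\sigma(W)\le\sigma(W+o)\le\pi(z)+\mathbf E\,\sigma(W\setminus C).$$
By Theorem 2.2, applied to forced nodes as in Appendix A.2, $\sigma$ is submodular. Hence
$$\sigma(W)-\sigma(W\setminus C)\ge\sum_{u\in W\cap C}\big(\sigma(W)-\sigma(W-u)\big).$$
Each $u\in W$ lies in $C$ with probability at least $\kappa$. Taking expectations, we obtain
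$$\sum_{u\in W}\big(\sigma(W)-\sigma(W-u)\big)\le\pi(z)/\kappa. \tag{8}$$

Let $W$ contain each node of $U$ independently with probability $\alpha$, and put $h(\alpha)=\mathbf E\,\sigma(W)$. The left side of (8) has expectation $\alpha h'(\alpha)$. Also $h'(\alpha)\le\sum_{u\in U}\sigma(\{u\})\le n\pi(z)/\kappa$, by (8) for singletons. Therefore
$$\sigma(U)=\int_0^1h'(\alpha)\,d\alpha\le\frac{\pi(z)}\kappa\int_0^1\min\{n,1/\alpha\}\,d\alpha=(1+\ln n)\frac{\pi(z)}\kappa .\qquad\square$$

### C.2. Analysis of Algorithm 2

Fix a task $\mathsf t$ of a node $z$, and award a *credit* of $2^{-\ell(z)}$ each time it is executed. From a state $s$, run the plain process in the order of Algorithm 2. Let $I(s)$ be the lowest level among the tasks executed up to and including $\mathsf t$, with $I(s)=-1$ if $\mathsf t$ is not executed. Define
$$\Phi_r(s)=\sum_{i\ge r}2^{-i}\Pr[I(s)=i].$$

**Lemma C.2.** *The expected credit of SPREAD$(r)$ from state $s$, including its nested calls, is $\Phi_r(s)$.*

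*Proof.* Use induction on the number of tasks not yet executed. The claim is clear if the call returns at once or if its next task is $\mathsf t$.

Otherwise, let the next task have level $j$. Suppose that it activates $v$ with probability $p$, possibly zero. Let $s^1$ be the state after an activation, and let $s'$ be the random next state. Then $I(s)=\min\{j,I(s')\}$. Moreover, $I(s')>j$ is possible only after an activation, and then $I(s')\le\ell(v)$. By induction, the retrials have expected credit
$$p\sum_{k=j+1}^{\ell(v)}2^{k-j-1}\Phi_k(s^1)=p\sum_{i>j}(2^{-j}-2^{-i})\Pr[I(s^1)=i].$$
The rest of the call has expected credit $\mathbf E\,\Phi_r(s')$. These add up to $\Phi_r(s)$. □

A run starts with a task of level $0$, so its expected credit is $\pi(z)$. In particular, $\mathbf E\,Z(z)=\pi(z)$. Under (4), each task of $z$ is executed $2^{\ell(z)}\pi(z)\le3$ times in expectation. Every retrial begins with a report, and undoing costs no more than the work undone. Thus a run takes expected time $O(m(L+\theta))$.

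**Lemma C.3.** *Under (4), $\mathbf E\,Z(z)^2=O\big((L+1)^2\log n\big)\cdot\max\{\pi(z),2^{-L}\}^2$.*

*Proof.* Let $\mathsf t$ be the report of $z$, and let $U_i=\{v:\ell(v)\le i\}$. We claim that $\Pr[I(s)=i]\le\sigma(U_i)$ for every state $s$. This is trivial if $z\in U_i$. Otherwise, consider the first moment at which no task of level above $i$ is pending. The event $I(s)=i$ requires that $z$ be inactive at that moment and be activated later. So the claim follows from Lemma C.1.

Apply Lemma 4.2 with $\kappa=2^{-i-1}$ for each $i<L$. For all $r$ and $s$, this gives
$$\Phi_r(s)\le\sum_{i=0}^L2^{-i}\sigma(U_i)\le\beta:=2L(1+\ln n)\,\pi(z)+2^{-L}.$$

The arguments of nested calls increase strictly, so at most $L+1$ calls are open at any time. For the analysis, flip the coins one at a time. Consider an open call, and let $s$ be its state before its current task. Its unflipped coins and its continuation have expected credit at most $\Phi_r(s)\le\beta$, because they account for some of the nonnegative terms in the proof of Lemma C.2. Thus, given the history, the expected remaining credit of the run is always at most $(L+1)\beta$.

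Write $Z(z)=\sum_j\kappa_j$ for the credits in order. Then $Z(z)^2\le2\sum_j\kappa_j\sum_{j'\ge j}\kappa_{j'}$. Conditioning on the history just before each credit gives $\mathbf E\,Z(z)^2\le2(L+1)\beta\,\pi(z)$. □

We now complete the proof of Theorem 4.1. Given levels satisfying (4), average a batch of $O((L+1)^2\varepsilon^{-2}\log n)$ runs. Abort the batch if it exceeds $16$ times its expected time bound. By the inequalities of Chebyshev and Markov, for each $z$ the batch finishes with error at most $\varepsilon\max\{\pi(z),2^{-L}\}$ with probability at least $3/4$. The median of $O(\log(m\lambda/\delta))$ batches has this accuracy for all $z$, except with probability $\delta/(\lambda+1)$.

It remains to learn the levels. For $L=0$, the all-zero levels satisfy (4). Given levels for $L$, compute estimates with $\varepsilon=1/4$. Raise to level $L+1$ each customer of level $L$ whose estimate is at most $2^{-L}$. A raised customer has $\pi\le\frac43\,2^{-L}$, and one that stays at level $L$ has $\pi\ge\frac34\,2^{-L}$. Hence (4) holds for $L+1$.

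After $\lambda$ such phases, compute the estimates with the requested $\varepsilon$. In total there are $O(\lambda^2(\lambda+\varepsilon^{-2})\log m\,\log(m\lambda/\delta))$ runs, with a time allowance of $O(m\theta\lambda)$ for each. This proves the theorem. □
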